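# ON THE OPTIMAL RATE OF BALL APPROXIMATION FOR THE DISTANCE BETWEEN TWO ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Han computed the distance between two ellipsoids by means of inscribed tangent balls, and asked for a faster method that allows larger balls. We determine how fast such a method can be. Two processors hold one ellipsoid each in $R^n$ and seek the common normal at the closest points. Suppose that the semi-axes stay in a fixed positive range and have limiting distributions, that the orientations are independent and uniform, and that the limiting distance is nonnegative. For each fixed $k\ge1$, as $n\to\infty$, the least root-mean-square error of any $k$-round protocol with $o(n^2)$ bits is exactly $\sigma^k$, where $\sigma$ is determined by four scalar equations. Exchanging the centers of suitably enlarged balls attains this error. In the worst case over disjoint ellipsoids with aspect ratios $\alpha_1,\alpha_2>1$, the best dimension-free convergence factor of such protocols is $\prod_i(\alpha_i-1)/(\alpha_i+1)$. Each step of our algorithms requires a linear solve or a projection.

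**Key words.** distance, ellipsoid, ball approximation, acceleration, communication, lower bound

**AMS subject classifications.** 65K05, 90C25, 68Q11, 60B20

## 1. Introduction.

Consider two ellipsoids $E_i=\{x\in R^n:q_i(x)\le0\}$, where

$$q_i(x)=\tfrac12(x-m_i)^TS_i^{-1}(x-m_i)-\tfrac12,\qquad b_i^2I\preceq S_i\preceq a_i^2I,\qquad b_i>0 .$$

The eigenvalues of $S_i$ are the squared semi-axes. Put $c=m_2-m_1$ and $h_i(u)=(u^TS_iu)^{1/2}$. The signed distance between the ellipsoids is

$$d^*=\max_{\|u\|=1}\ \{c^Tu-h_1(u)-h_2(u)\}. \tag{1.1}$$

If their interiors are disjoint, $d^*$ is the ordinary distance and the maximizer $u^*$ is the common normal. The closest points are then $m_1+S_1u^*/h_1(u^*)$ and $m_2-S_2u^*/h_2(u^*)$.

Lin and Han [9] solve this problem by replacing each ellipsoid with an inscribed tangent ball and joining the two centers. They prove convergence, without a rate. They also report slow progress on small, thin, distant ellipsoids, and ask for an acceleration in which the balls may leave the ellipsoids. We find the best radii, and show that no other way of combining local computations does better.

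To state this precisely, give $E_1$ to one processor and $E_2$ to another, and let both know the centers. A *round* is a message from the first processor followed by a message from the second. A *protocol* may use arbitrary local computation and random coins. Its output $\hat u$ is a function of the messages and the public data. The method of [9] is a protocol whose messages are ball centers. We prove two results.

1. *Random orientations (Theorem 4.3).* Fix limiting distributions of the semi-axes and a limiting distance $d\ge0$, and let $n\to\infty$ with $k\ge1$ fixed. Among $k$-round protocols with $o(n^2)$ bits, the least root-mean-square value of $\|\hat u-u^*\|$ is exactly $(\sigma_1\sigma_2)^k$, with $\sigma_i$ given by (2.5). A ball method attains it. If $d>a_i$, then $\sigma_i\le a_i/\sqrt{d^2-a_i^2}$, however small the fixed bound $b_i$ is.

2. *The worst case (Theorem 4.1 and Corollary 4.4).* For convex bodies with inner and outer tangent balls near the closest points, a second ball method converges from every starting point, even when the bodies touch. Its factor depends on a cross-ratio, and no protocol with $o(n^2)$ bits has a smaller dimension-free factor. For ellipsoids with disjoint interiors and aspect ratios $\alpha_i>1$, the optimal factor is $\prod_i(\alpha_i-1)/(\alpha_i+1)$.

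Other algorithms for (1.1) include ADMM [5] and an eigenvalue method [7]. The closest published lower bound known to us is that of Arjevani and Shamir [1] for sums of quadratics. It gives the order of the worst-case number of rounds under a linear-span assumption. They remove that assumption for a single round and ask about several rounds. Our bound needs no such assumption and is exact for each pair of shapes.

Several ingredients are borrowed. Both algorithms are of Peaceman–Rachford type [13]. The factor (2.3) has a counterpart for sums of functions in [3], and optimally relaxed projections onto subspaces are studied in [6]. Shrinking a body by a ball is a standard device in collision detection [15]. The zero-trace rule in (2.4) is the one used in orthogonal and vector approximate message passing [10, 14], and is the subordination equation of free probability [2]. The factorization in Lemma 3.2 is also familiar there [8]. Optimality of message passing among first-order methods is the subject of [4]. Our lower bound adapts the round-by-round induction used for pointer chasing [12].

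Section 2 gives the algorithms, section 3 the optimality conditions, and section 4 the upper and lower bounds. Section 5 discusses their scope. The key lemma is proved in the appendix.

## 2. The algorithms.

Write $B(x;r)$ for a closed ball and $P_C$ for the projection onto a closed convex set $C$. The first inclusion below is Lemma 2.1 of [9].

**LEMMA 2.1.** *Let $v$ be the unit outer normal to the ellipsoid $E_i$ at $x$. If $0<r\le b_i^2/h_i(v)$ and $R\ge a_i^2/h_i(v)$, then*

$$B(x-rv;r)\subset E_i\subset B(x-Rv;R). \tag{2.1}$$

*Proof.* We have $\nabla q_i(x)=v/h_i(v)$. Hence $q_i(x+p)-v^Tp/h_i(v)$ lies between $\|p\|^2/(2a_i^2)$ and $\|p\|^2/(2b_i^2)$. On the other hand, $x+p\in B(x-sv;s)$ if and only if $v^Tp+\|p\|^2/(2s)\le0$. ∎

The first algorithm applies to compact convex sets $E_1,E_2$ that satisfy the following hypothesis, with known numbers $0<r_i<R_i$ and $d_0\ge0$.

**(H)** There are $x^*\in E_1$, $y^*\in E_2$, a unit vector $u^*$, and $d^*\ge d_0$ with $y^*-x^*=d^*u^*$, such that $u^*$ and $-u^*$ are outer normals at $x^*$ and $y^*$. For some $\eta>0$, (2.1) holds with $r=r_i$ and $R=R_i$ whenever $v$ is a unit outer normal to $E_i$ at $x$ within $\eta$ of the normal just named.

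Define the *cores* $C_i=\{x:B(x;r_i)\subset E_i\}$, and put $\Delta_i=R_i-r_i$ and $\delta_0=d_0+r_1+r_2$. Let $L>0$ be the unique root of

$$\textstyle\sum_i\big(\sqrt{L^2+\Delta_i^2}-\Delta_i\big)=2\delta_0 .$$

Set $\sinh\theta_i=\Delta_i/L$ and $\beta_i=\tanh(\theta_i/2)$. Then $2\delta_0=L(e^{-\theta_1}+e^{-\theta_2})$, and

$$\frac{\Delta_i}{L}=\frac{2\beta_i}{1-\beta_i^2},\qquad \frac{\delta_0}{L}=\frac1{1+\beta_1}+\frac1{1+\beta_2}-1. \tag{2.2}$$

Adding $2\Delta_i$ to $L(e^{-\theta_1}+e^{-\theta_2})$ changes the sign of $\theta_i$. So the cross-ratio $\chi$ below equals $\cosh^2\frac{\theta_1+\theta_2}2\big/\cosh^2\frac{\theta_1-\theta_2}2$, which gives

$$\omega:=\beta_1\beta_2=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \chi=\frac{(d_0+R_1+r_2)(d_0+r_1+R_2)}{(d_0+r_1+r_2)(d_0+R_1+R_2)}. \tag{2.3}$$

**Algorithm 1.**

*Initiation.* Choose any point $z$.

*General round.*

1. The first processor computes $x=P_{C_1}z$ and sends $w=x-\beta_1(z-x)$.
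2. The second computes $y=P_{C_2}w$ and sends the new point $z=y-\beta_2(w-y)$.

*Output.* $\hat u=(z-w)/\|z-w\|$, or any unit vector if $z=w$.

Near the solution, $w$ is the center of a ball of radius $r_1+\beta_1\|z-x\|$ tangent to $E_1$. The choice $\beta_i=0$ would give inscribed balls. If $d^*=d_0=0$ and both bodies have radii $r,R$, the limiting radius is $\sqrt{rR}$.

The second algorithm is for ellipsoids and uses the distribution of all the semi-axes. Let $\mu_i$ be a probability measure on $[b_i^2,a_i^2]$, and let $d\ge0$. For positive unknowns $s_1,s_2,\bar h_1,\bar h_2$, put

$$L=d+s_1+s_2,\qquad t_i=L-s_i,\qquad \rho_i=\lambda/\bar h_i\quad(\lambda\sim\mu_i).$$

The four equations are

$$s_i=\frac{\mathbb E[\rho_i(\rho_i+t_i)^{-1}]}{\mathbb E[(\rho_i+t_i)^{-1}]},\qquad \bar h_i=\frac{\mathbb E[\rho_i(\rho_i+t_i)^{-2}]}{\mathbb E[(\rho_i+t_i)^{-2}]},\qquad i=1,2. \tag{2.4}$$

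Given a solution, define

$$f_i(\lambda)=\frac{L}{\rho_i+t_i}-1,\qquad \sigma_i=(\mathbb E f_i^2)^{1/2},\qquad \sigma=\sigma_1\sigma_2 . \tag{2.5}$$

**LEMMA 2.2.** *System (2.4) has a solution. Every solution satisfies*

$$\mathbb Ef_i=0,\qquad \bar h_i+t_i=\frac{L}{1+\sigma_i^2},\qquad \sigma<1,\qquad \frac{\sigma_i^2}{1+\sigma_i^2}\le\frac{a_i^2}{t_i^2}.$$

*Proof.* The equations say that $s_i$ is a weighted mean of $\rho_i$ and that $\bar h_i^2$ is a weighted mean of $\lambda$. Brouwer's theorem therefore gives a solution with $\bar h_i\in[b_i,a_i]$ and $s_i\in[b_i^2/a_i,a_i^2/b_i]$.

The first equation is equivalent to $\mathbb Ef_i=0$. Thus $\mathbb E(\rho_i+t_i)^{-1}=1/L$ and $\mathbb E(\rho_i+t_i)^{-2}=(1+\sigma_i^2)/L^2$, and the second equation becomes the stated identity. Since $\bar h_i>0$, it implies $\sigma_i^2<s_i/t_i$. As $t_1\ge s_2$ and $t_2\ge s_1$, we get $\sigma<1$. Finally, $\sigma_i^2$ is the variance of $L/(\rho_i+t_i)$, so

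$$\sigma_i^2\le \mathbb E\Big(\frac L{\rho_i+t_i}-\frac L{t_i}\Big)^2\le\frac{L^2a_i^2}{t_i^2\bar h_i}\,\mathbb E\frac{\rho_i}{(\rho_i+t_i)^2}=\frac{a_i^2}{t_i^2}(1+\sigma_i^2).\qquad∎$$

Since $t_i\ge d$, the last inequality gives the bound on $\sigma_i$ stated in the introduction.

**Algorithm 2.**

*Initiation.* Set $z=m_2$.

*General round.*

1. The first processor solves $x+t_1\bar h_1\nabla q_1(x)=z$ and sends $w=x-s_1\bar h_1\nabla q_1(x)$.
2. The second solves $y+t_2\bar h_2\nabla q_2(y)=w$ and sends the new point $z=y-s_2\bar h_2\nabla q_2(y)$.

*Output.* $\hat u=(z-w)/L$.

Here $w$ is the center of a ball tangent at $x$ to a level set of $q_1$. The formula for the center is that of [9], with a larger multiplier of the gradient. The limiting radius $s_i$ is an average of the radii of curvature, whereas an inscribed ball cannot exceed the smallest one.

## 3. Optimality conditions via ball centers.

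We first show that an approximate solution of the stationarity equation for (1.1) is close to the true one.

**LEMMA 3.1.** *Let $r=b_1^2/a_1+b_2^2/a_2$. For a unit vector $u$ and $d\ge0$, put*

$$c'=\big(S_1/h_1(u)+S_2/h_2(u)+dI\big)u .$$

*If $\|c-c'\|<r$, then (1.1) has a unique maximizer, and*

$$|d^*-d|\le\|c-c'\|,\qquad \|u^*-u\|\le2\|c-c'\|/r .$$

*Proof.* Center both ellipsoids at the origin, form their cores with $r_i=b_i^2/a_i$, and let $C$ be the sum of the cores. By Lemma 2.1, $\sum_iS_iv/h_i(v)-rv$ is a support point of $C$ in the unit direction $v$. Hence $c'-P_Cc'=(d+r)u$, and the support function of $C$ on the unit sphere is $h_1+h_2-r$.

For $c\notin C$, it follows that $d^*=\|c-P_Cc\|-r$, and that the only maximizer is the direction of $c-P_Cc$. The conclusions follow because $I-P_C$ is nonexpansive. ∎

For Algorithm 2, put $K_i=S_i/\bar h_i$ and $X_i=f_i(S_i)=L(K_i+t_iI)^{-1}-I$. Define

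$$v_0=c,\qquad v_1=(I+X_1)c,\qquad v_2=X_2v_1,\qquad v_3=X_1v_2,\qquad v_4=X_2v_3,\ \ldots$$

and let $\bar u=(K_1+K_2+dI)^{-1}c$.

**LEMMA 3.2.** *After $k\ge1$ rounds, Algorithm 2 outputs $L^{-1}\sum_{j=1}^{2k}v_j$. For every $J\ge1$,*

$$\Big\|L\bar u-\sum_{j=1}^{2J}v_j\Big\|+\Big\|(K_2+t_2I)\bar u-\sum_{j=0}^{J-1}v_{2j+1}\Big\|\le C\|v_{2J+1}\|, \tag{3.1}$$

*where $C$ does not depend on $n$ or $J$.*

*Proof.* The two steps read $w-m_1=-X_1(z-m_1)$ and $z-m_2=-X_2(w-m_2)$. By induction, after $k$ rounds

$$m_2-w=v_1+v_3+\dots+v_{2k-1},\qquad z-m_2=v_2+v_4+\dots+v_{2k}.$$

This proves the first assertion. Next, $K_i+t_iI=L(I+X_i)^{-1}$ and $t_1+t_2=L+d$, so

$$K_1+K_2+dI=L(I+X_1)^{-1}(I-X_1X_2)(I+X_2)^{-1}.$$

Thus $I-X_1X_2$ has an inverse whose norm is bounded independently of $n$. With $\zeta=(I-X_1X_2)^{-1}v_1$, we have $L\bar u=(I+X_2)\zeta$ and $(K_2+t_2I)\bar u=\zeta$. Now use

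$$\zeta=\sum_{j=0}^{J-1}v_{2j+1}+(I-X_1X_2)^{-1}v_{2J+1}.\qquad∎$$

For Algorithm 1 we need an elementary inequality.

**LEMMA 3.3.** *Let $0\le\beta\le1$ and $\mu\ge0$. If $g^Tp\ge\mu\|g\|^2$, then*

$$\|g-\beta p\|\le\Lambda\|g+p\|,\qquad \Lambda=\max\Big\{\beta,\frac{1-\beta\mu}{1+\mu}\Big\}.$$

*Proof.* We may assume $g\neq0$, so that $\|p\|\ge\mu\|g\|$. Then

$$\begin{aligned}\Lambda^2\|g+p\|^2-\|g-\beta p\|^2&=(\Lambda^2-1)\|g\|^2+2(\Lambda^2+\beta)g^Tp+(\Lambda^2-\beta^2)\|p\|^2\\&\ge\big(\Lambda^2(1+\mu)^2-(1-\beta\mu)^2\big)\|g\|^2\ge0.\qquad∎\end{aligned}$$

## 4. Convergence analysis.

We begin with the worst-case guarantee. Under (H), put $\delta=d^*+r_1+r_2$ and

$$T_i=\frac{\delta}{\delta_0}\,\frac{L}{1+\beta_i},\qquad \bar x=x^*-r_1u^*,\qquad\bar y=y^*+r_2u^*,$$

$$\bar z=\bar x+T_1u^*,\qquad\bar w=\bar y-T_2u^* .$$

**THEOREM 4.1.** *Assume (H). From any starting point $z_0$, the iterates of Algorithm 1 satisfy*

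$$\|z_k-\bar z\|\le\omega^{k/2}\|z_0-\bar z\|,\qquad\|\hat u_k-u^*\|\le C\omega^k .$$

*The constant $C$ depends only on $r_i,R_i,d_0,\eta$ and an upper bound for $\|z_0-\bar z\|$.*

*Proof.* Let $v$ be a unit vector within $\eta$ of $u^*$, and let $x$ be a point of $E_1$ with outer normal $v$. By (H), the point $x_v=x-r_1v$ lies in $C_1$, and $C_1\subset B(x_v-\Delta_1v;\Delta_1)$. Therefore

$$v^T(x_v-x')\ge\|x_v-x'\|^2/(2\Delta_1)\qquad(x'\in C_1). \tag{4.1}$$

In particular, $x_v$ is the only point of $C_1$ with outer normal $v$. The corresponding statements hold for $C_2$.

It follows that $P_{C_1}\bar z=\bar x$ and $P_{C_2}\bar w=\bar y$. By (2.2), $T_1=\delta+\beta_2T_2$ and $T_2=\delta+\beta_1T_1$. So the first step maps $\bar z$ to $\bar w$, and the second maps $\bar w$ to $\bar z$. Moreover,

$$\bar z-\bar w=\frac{\delta}{\delta_0}Lu^*,\qquad \frac{T_i}{\Delta_i}\ge\mu_i^*:=\frac{1-\beta_i}{2\beta_i}.$$

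Consider the first step. Let $x=P_{C_1}z$, $p=z-x$, $\bar p=T_1u^*$, and $e=\|z-\bar z\|$. We have $p^T(x-\bar x)\ge0$, and (4.1) with $v=u^*$ then gives

$$(x-\bar x)^T(p-\bar p)\ge\tfrac12\mu_1^*\|x-\bar x\|^2 .$$

Apply Lemma 3.3 to $x-\bar x$ and $p-\bar p$. We obtain

$$\|w-\bar w\|\le\frac{\beta_1(3+\beta_1)}{1+3\beta_1}\,e\le\sqrt{\beta_1}\,e,$$

where the last inequality is equivalent to $(1-\sqrt{\beta_1})^3\ge0$. The second step is treated in the same way, which proves the first bound.

Since $I-P_{C_1}$ is nonexpansive, $\|p-\bar p\|\le e$. If $e<\frac12\min\{\eta,1\}T_1$, then (4.1) also applies to $v=p/\|p\|$, and

$$(x-\bar x)^T(p-\bar p)\ge\frac{T_1+\|p\|}{2\Delta_1}\|x-\bar x\|^2\ge\mu_1^*\Big(1-\frac e{2T_1}\Big)\|x-\bar x\|^2 .$$

The expression $(1-\beta_1\mu)/(1+\mu)$ equals $\beta_1$ at $\mu=\mu_1^*$. Hence Lemma 3.3 gives $\|w-\bar w\|\le\beta_1(1+C'e)e$, and similarly for the second step. The errors already decrease geometrically, so the product of the factors $1+C'e$ is bounded. Thus $z_k-\bar z$ and $w_k-\bar w$ are $O(\omega^k)$. Since $\|\bar z-\bar w\|\ge L$, so is $\hat u_k-u^*$. ∎

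We turn to random orientations, under the following hypothesis.

**(R)** The bounds $a_i,b_i$, the measures $\mu_i$, and $d\ge0$ are fixed, and so is a solution of (2.4). In dimension $n$, $S_i=O_iD_iO_i^T$, where $O_1,O_2$ are independent and uniform on $SO(n)$. The diagonal matrices $D_i$ are deterministic and public. Their entries lie in $[b_i^2,a_i^2]$ and have empirical distributions converging to $\mu_i$. The centers are deterministic, and

$$\|c\|\to\ell:=L\sqrt{\frac{1-\sigma^2}{(1+\sigma_1^2)(1+\sigma_2^2)}}. \tag{4.2}$$

We shall see that $\ell$ is the separation of the centers at which the distance tends to $d$. The next lemma is the heart of the lower bound. It says that $v_j$ cannot be anticipated before the $j$th message, whatever the earlier messages contain.

**LEMMA 4.2.** *Assume (R). For fixed indices, the following limits hold in probability:*

$$v_i^Tv_j\to0\quad(1\le i<j),$$

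$$\|v_{2j+1}\|^2\to\ell^2(1+\sigma_1^2)\sigma^{2j},\qquad \|v_{2j+2}\|^2\to\ell^2(1+\sigma_1^2)\sigma_2^2\sigma^{2j}\quad(j\ge0).$$

*Consider also any sequence of deterministic protocols with a fixed number of rounds and $o(n^2)$ bits. There are increasing $\sigma$-fields $\mathcal F_j$ such that the first $j$ messages and $v_1,\dots,v_j$ are $\mathcal F_j$-measurable, and*

$$\mathbb E\,\big\|\mathbb E[v_j\mid\mathcal F_{j-1}]\big\|^2\to0\qquad\text{for each fixed }j\ge2 .$$

Here messages after the end of the protocol are regarded as empty. We can now prove the main result. If (1.1) has several maximizers, $u^*$ denotes any measurable choice.

**THEOREM 4.3.** *Assume (R), and fix $k\ge1$. Then $d^*\to d$ in probability. Every sequence of $k$-round protocols with $o(n^2)$ bits satisfies*

$$\liminf_{n\to\infty}\ \big(\mathbb E\|\hat u-u^*\|^2\big)^{1/2}\ge\sigma^k .$$

*For Algorithm 2 the limit exists and equals $\sigma^k$, even if each message is rounded to $O(n\log n)$ bits.*

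*Proof.* Each $v_j$ is bounded uniformly in $n$, so the limits in Lemma 4.2 also hold in mean. Together with (4.2), they give

$$\Big\|\frac1L\sum_{j=2k+1}^{2J}v_j\Big\|^2\to\sigma^{2k}-\sigma^{2J}\qquad(0\le k<J). \tag{4.3}$$

The limit of the right side of (3.1) is $O(\sigma^J)$. Letting first $n$ and then $J$ tend to infinity, we obtain $\|\bar u\|\to1$ and

$$\bar u^T(K_2+t_2I)\bar u\to\frac{\ell^2(1+\sigma_1^2)}{L(1-\sigma^2)}=\frac L{1+\sigma_2^2}=\bar h_2+t_2 .$$

Hence $h_2(\bar u)\to\bar h_2$. Exchanging the roles of the two matrices leaves $\bar u$ and $\ell$ unchanged, so also $h_1(\bar u)\to\bar h_1$.

Apply Lemma 3.1 with $u=\bar u/\|\bar u\|$. The limits just proved show that $\|c-c'\|\to0$. Therefore

$$d^*\to d,\qquad\|u^*-\bar u\|\to0,\qquad h_i(u^*)\to\bar h_i \tag{4.4}$$

in probability, and by boundedness in mean square.

Write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. By (3.1) and (4.4),

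$$u^*=\frac1L\sum_{j=1}^{2k}v_j+Y+Z,\qquad Y=\frac1L\sum_{j=2k+1}^{2J}v_j,\qquad\limsup_n\|Z\|_2\le C\sigma^J .$$

The first sum is the output of Algorithm 2. By (4.3), its error tends to $\sigma^k$. Rounding each coordinate of each message to within $1/n$ changes the output by $o(1)$, because $k$ is fixed and the matrices $X_i$ are bounded.

Now take any protocol. For each $n$, fix its coins so that the mean square error does not increase. Both $\hat u$ and the first sum are $\mathcal F_{2k}$-measurable. Lemma 4.2 and the tower property give $\|\mathbb E[Y\mid\mathcal F_{2k}]\|_2\to0$. Consequently

$$\|\hat u-u^*\|_2\ge\big\|u^*-\mathbb E[u^*\mid\mathcal F_{2k}]\big\|_2\ge\|Y\|_2-\|Z\|_2-o(1).$$

Use (4.3) and let $J\to\infty$. ∎

As an example, let both ellipsoids have half their semi-axes equal to $a$ and half equal to $b$, and let $d=0$. Then (2.4) is solved by $s_i=\sqrt{(a^2+b^2)/2}$ and $\bar h_i=ab/s_i$. The ellipsoids touch, in the limit, when their centers are $2\sqrt{ab}$ apart, and $\sigma_i=(a-b)/(a+b)$. Two-point distributions of this kind also settle the worst case.

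**COROLLARY 4.4.** *In the lower bounds below, $k\ge1$ is fixed, $n\to\infty$, the protocols use $k$ rounds and $o(n^2)$ bits, and the error is the root mean square of $\|\hat u-u^*\|$ over the coins.*

(a) *Given $r_i,R_i,d_0$ and $0<\omega'<\omega$, there is $\eta>0$ such that every protocol has error at least $(\omega')^k-o(1)$ on some pair of ellipsoids satisfying (H). The sizes and the separation of these ellipsoids are bounded independently of $n$ and $k$.*

(b) *Let $\alpha_i=a_i/b_i>1$ and*

$$\tau=\frac{\alpha_1-1}{\alpha_1+1}\cdot\frac{\alpha_2-1}{\alpha_2+1}.$$

*For each $\tau'>\tau$, some $k$-round protocol with $O(n(k+\log n))$ bits per message has error at most $C(\tau')^k$ on all pairs with disjoint interiors. Here $C$ depends only on $\tau'$, $a_i$, $b_i$, and an upper bound for $\|c\|$. Conversely, for all $\alpha_1,\alpha_2>1$ there are $a_i,b_i$ with these ratios such that every protocol has error at least $\tau^k-o(1)$ on some disjoint pair with $\|c\|$ bounded.*

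*Proof.* Take any $0<r_i'<R_i'$ and $d\ge0$, and let $L,\beta_i$ be the numbers in (2.2) for these data. Let $\rho_i$ be uniform on $\{r_i',R_i'\}$, and put

$$s_i=r_i'+\frac{\beta_iL}{1+\beta_i}.$$

By (2.2), $d+s_1+s_2=L$, and $L/(\rho_i+t_i)-1$ takes the two values $\pm\beta_i$. So the first equation in (2.4) holds. Define $\bar h_i$ by the second, and let $\mu_i$ be the law of $\bar h_i\rho_i$. This gives a model (R) with

$$\sigma=\beta_1\beta_2,\qquad b_i^2=\bar h_ir_i',\qquad a_i^2=\bar h_iR_i' .$$

We may assume $\|\hat u\|\le1$. Events whose probability tends to zero then do not affect the bound of Theorem 4.3.

For (a), choose $r_i<r_i'<R_i'<R_i$ and $d>d_0$ so close to the given data that $\sigma\ge\omega'$. By (4.4), Lemma 2.1, and the Lipschitz continuity of $h_i$, hypothesis (H) holds for a fixed $\eta>0$ with probability tending to one. Theorem 4.3 gives the claim.

For the lower bound in (b), take $r_i'=1/\alpha_i$, $R_i'=\alpha_i$, and $d=0$. Then $s_i=1$ and $\sigma=\tau$. Lengthening $c$ by $\epsilon$ increases $d^*$ by at least $\epsilon\,c^Tu^*/\|c\|$, and $c^Tu^*\to\bar h_1+\bar h_2>0$. If $\|c\|=\ell+\epsilon_n$ with $\epsilon_n\downarrow0$ slowly enough, the ellipsoids are therefore disjoint with probability tending to one. Theorem 4.3 applies again.

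For the upper bound, Lemma 2.1 gives (H) with $r_i=b_i^2/a_i$, $R_i=a_i^2/b_i$, and $d_0=0$. Run Algorithm 1 from $m_2$ until Theorem 4.1 guarantees $\|\hat u-u^*\|\le\eta$. The number of rounds needed does not depend on $n$. After exchanging approximations to $h_i(\hat u)$, both processors know bounds $h_i^-\le h_i(v)\le h_i^+$ valid for $\|v-u^*\|\le\eta$, with $h_i^+/h_i^-\to1$ as $\eta\to0$.

Restart the algorithm with $r_i=b_i^2/h_i^+$ and $R_i=a_i^2/h_i^-$. Write $R_i/r_i=\kappa_i^2$, so that $\kappa_i\to\alpha_i$ as $\eta\to0$. With $N=\kappa_1^2r_1^2+\kappa_2^2r_2^2\ge2\kappa_1\kappa_2r_1r_2$, we have

$$\chi=\frac{N+(\kappa_1^2\kappa_2^2+1)r_1r_2}{N+(\kappa_1^2+\kappa_2^2)r_1r_2}\le\Big(\frac{\kappa_1\kappa_2+1}{\kappa_1+\kappa_2}\Big)^2 .$$

Hence $\omega\le\prod_i(\kappa_i-1)/(\kappa_i+1)$, which is less than $\tau'$ for small $\eta$.

Finally, each step is nonexpansive, by Lemma 3.3 with $\mu=0$. Rounding the messages to within $\epsilon$ thus changes the iterates by at most $2k\epsilon$. Taking $\epsilon$ to be a small multiple of $\tau^k/k$ gives the stated message length. ∎

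## 5. Discussion.

For randomly oriented ellipsoids, the attainable rate is set by the distribution of the semi-axes and not by the extreme ones. Small and distant ellipsoids are easy in this model even when they are thin, since $\sigma=O(a_1a_2/d^2)$ for $d\ge2\max_ia_i$.

The condition of $o(n^2)$ bits cannot be weakened to $O(n^2)$. With $O(n^2)$ bits, the first processor can send $S_1$ to any fixed accuracy in the spectral norm, and the second can then solve the problem.

Our results count rounds and not arithmetic. A step of either algorithm costs more than a step of [9], although the linear solve in Algorithm 2 is diagonal once each processor knows the principal axes of its own ellipsoid. The lower bounds hold for fixed $k$ as $n\to\infty$, so they do not exclude faster methods in a fixed low dimension. They concern the common normal, which locates the closest points, and not the scalar $d^*$ alone. Indeed, under (R) the limit of $d^*$ is known without communication. We have not tested the algorithms numerically.

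## Appendix. The proof of Lemma 4.2.

We use two standard facts about a uniform matrix $O\in SO(n)$.

First, suppose that $O$ or $O^T$ is applied to a bounded number of vectors, each chosen from the earlier answers. Given the answers, $O$ is uniform among the elements of $SO(n)$ that are consistent with them; see [14] for this conditioning argument. These elements agree on a subspace $W$ and form a coset of $SO(n-\dim W)$.

Second, let $\nu_0$ be the uniform law on such a coset, and let $\Phi$ be $A$-Lipschitz in the Frobenius norm. The logarithmic Sobolev inequality on the special orthogonal group [11, Chapter 5] gives

$$\log\int e^{\xi(\Phi-\int\Phi\,d\nu_0)}\,d\nu_0\le C\xi^2A^2/n\qquad(\xi\in R).$$

By the variational formula for the relative entropy $D$, every probability measure $\nu$ on the coset then satisfies

$$\int\Phi\,d\nu\le\int\Phi\,d\nu_0+C'A\sqrt{D(\nu\,\|\,\nu_0)/n}. \tag{A.1}$$

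**LEMMA A.1.** *Let $O$ have law $\nu_0$, and let $V=OW$. Fix a unit vector $v\perp V$, an orthogonal projection $\Pi$, and a symmetric matrix $F$. Then*

$$\mathbb E\Big(\|FO^Tv\|^2-\frac{\operatorname{tr}F^2}n\Big)^2\le\frac Cn,\qquad \mathbb E\|\Pi OFO^Tv\|^2\le C\Big[\Big(\frac{\operatorname{tr}F}n\Big)^2+\frac{1+\operatorname{rank}\Pi}n\Big],$$

*where $C$ depends only on bounds for $\|F\|$ and $\dim W$.*

*Proof.* The vector $\theta=O^Tv$ is uniform on the unit sphere of $W^\perp$. For a bounded symmetric matrix $G$, the form $\theta^TG\theta$ therefore has mean $\operatorname{tr}G/n+O(1/n)$ and variance $O(1/n)$. Taking $G=F^2$ gives the first bound.

For the second, write

$$F\theta=(\theta^TF\theta)\theta+P_WF\theta+g,$$

where $g$ is orthogonal to $W$ and to $\theta$. The first term has mean square $(\operatorname{tr}F/n)^2+O(1/n)$, and the second has mean square $O(1/n)$. Given $\theta$, the vector $Og$ is uniform on a sphere of radius at most $\|F\|$ in the orthogonal complement of $V$ and $v$. So $\mathbb E\|\Pi Og\|^2=O(\operatorname{rank}\Pi/n)$. ∎

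*Proof of Lemma 4.2.* We may allow processor $i$ to know $O_i$. Let $O_{(j)}$ be $O_1$ for odd $j$ and $O_2$ for even $j$. Then

$$p_j=O_{(j)}^Tv_{j-1},\qquad v_j=O_{(j)}F_jp_j,$$

where $F_1=I+f_1(D_1)$, and for $j\ge2$ the matrix $F_j$ is $f_1(D_1)$ or $f_2(D_2)$ according to parity. These matrices are bounded, and $\operatorname{tr}F_j/n\to0$ for $j\ge2$ by Lemma 2.2.

Let $\mathcal G_j$ be generated by $p_1,v_1,\dots,p_j,v_j$. Let $\mathcal F_j$ be generated by $\mathcal G_j$ and the first $j$ messages. Three properties will be used.

(i) The data added in passing from $\mathcal F_{j-1}$ to $\mathcal F_j$ are functions of the earlier data and of $O_{(j)}$ alone. By induction, $O_1$ and $O_2$ are conditionally independent given $\mathcal F_j$.

(ii) Given $\mathcal G_j$, each $O_i$ is uniform on a coset as above, with $V\subset\operatorname{span}\{v_0,\dots,v_j\}$.

(iii) The expected relative entropy of the law of $O_i$ given $\mathcal F_j$, with respect to its law given $\mathcal G_j$, is the conditional mutual information between $O_i$ and the first $j$ messages. It is at most the entropy of all the messages, and hence at most some $B=o(n^2)$.

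Call $v_j$ *diffuse* if $\mathbb E\|\Pi v_j\|^2\to0$ for every sequence of $\mathcal F_{j-1}$-measurable orthogonal projections $\Pi$ whose ranks have a deterministic bound $o(n)$. We prove by induction that $v_j$ is diffuse for every $j\ge2$.

For $j=2$, the matrix $O_2$ is independent of $\mathcal F_1$, so the claim follows from Lemma A.1 with $W=\{0\}$.

Suppose that $v_j$ is diffuse, and let $\Pi$ be $\mathcal F_j$-measurable with rank $o(n)$. Choose positive integers $m=m_n$ such that

$$m/n\to0,\qquad B/(nm)\to0 .$$

The matrix $\Sigma=\mathbb E[v_jv_j^T\mid\mathcal F_{j-1}]$ has bounded trace. Let $H$ be the span of $v_0,\dots,v_{j-1}$ and of $m$ leading eigenvectors of $\Sigma$, and put $v'=v_j-P_Hv_j$. Then

$$\mathbb E\|v_j-v'\|^2\to0,\qquad\mathbb E[v'v'^T\mid\mathcal F_{j-1}]\preceq\frac CmI . \tag{A.2}$$

The first statement holds because $v_j$ is diffuse. The second holds because the $(m+1)$st largest eigenvalue of $\Sigma$ is at most $\operatorname{tr}\Sigma/m$.

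Condition on $\mathcal F_{j-1}$. The pair $(v',\Pi)$ is then a function of $O_{(j)}$, so by (i) it is independent of $O_{(j+1)}$. For a fixed $O\in SO(n)$, define

$$\Phi(O)=\Big(\mathbb E\big[\|\Pi OF_{j+1}O^Tv'\|^2\mid\mathcal F_{j-1}\big]\Big)^{1/2}.$$

This function is bounded. By the triangle inequality in $L^2$ and (A.2),

$$|\Phi(O)-\Phi(O')|\le\sqrt{C/m}\,\big\|OF_{j+1}O^T-O'F_{j+1}O'^T\big\|_F\le\frac{C'}{\sqrt m}\|O-O'\|_F .$$

Let $\nu_0$ and $\nu$ be the laws of $O_{(j+1)}$ given $\mathcal G_{j-1}$ and given $\mathcal F_{j-1}$, respectively. By (ii), $\nu_0$ is uniform on a coset, and $v'$ is orthogonal to the corresponding subspace $V$. Applying Lemma A.1 to each value of $(v',\Pi)$ gives $\int\Phi^2d\nu_0=o(1)$, uniformly in the conditioning. Now (A.1), (iii), and Jensen's inequality yield

$$\mathbb E\,\Phi(O_{(j+1)})\le o(1)+C''\sqrt{\frac B{nm}}\to0 .$$

Since $\Phi$ is bounded, conditional independence gives

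$$\mathbb E\big\|\Pi O_{(j+1)}F_{j+1}O_{(j+1)}^Tv'\big\|^2=\mathbb E\,\Phi(O_{(j+1)})^2\to0 .$$

By (A.2) we may replace $v'$ with $v_j$. Thus $v_{j+1}$ is diffuse, and the induction is complete.

Take $\Pi$ to be the projection onto the span of $\mathbb E[v_j\mid\mathcal F_{j-1}]$. Jensen's inequality gives the last assertion of the lemma. Taking instead the span of $v_0,\dots,v_{j-1}$ shows that, for $j\ge2$, the component of $v_j$ in that span tends to zero. In particular, $v_i^Tv_j\to0$ for $i<j$.

It remains to compute the norms. Condition on $\mathcal G_j$, discard the component of $v_j$ in the subspace $V$ belonging to $O_{(j+1)}$, and apply the first bound of Lemma A.1. The discarded component is zero for $j=0,1$ and tends to zero for $j\ge2$. Hence

$$\|v_{j+1}\|^2-\frac{\operatorname{tr}F_{j+1}^2}n\,\|v_j\|^2\to0$$

in probability. The normalized trace tends to $1+\sigma_1^2$ for $j=0$, to $\sigma_2^2$ for odd $j$, and to $\sigma_1^2$ for even $j\ge2$. Since $\|v_0\|\to\ell$, the stated limits follow. ∎

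## REFERENCES

[1] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, in Advances in Neural Information Processing Systems 28, 2015; arXiv:1506.01900.

[2] S. T. Belinschi and H. Bercovici, *A new approach to subordination results in free probability*, J. Anal. Math., 101 (2007), pp. 357–365.

[3] L. Briceño-Arias and F. Roldán, *Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting*, arXiv:2601.12190, 2026.

[4] M. Celentano, A. Montanari, and Y. Wu, *The estimation error of general first order methods*, in Proceedings of the 33rd Conference on Learning Theory, 2020.

[5] M. V. Dolgopolik, *The alternating direction method of multipliers for finding the distance between ellipsoids*, arXiv:2011.08933, 2020.

[6] M. Fält and P. Giselsson, *Optimal convergence rates for generalized alternating projections*, in Proceedings of the 56th IEEE Conference on Decision and Control, 2017.

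[7] S. Iwata, Y. Nakatsukasa, and A. Takeda, *Computing the signed distance between overlapping ellipsoids*, SIAM J. Optim., 25 (2015), pp. 2359–2384.

[8] F. Lehner, *On the computation of spectra in free probability*, J. Funct. Anal., 183 (2001), pp. 451–471.

[9] A. Lin and S.-P. Han, *On the distance between two ellipsoids*, SIAM J. Optim., 13 (2002), pp. 298–308.

[10] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access, 5 (2017), pp. 2020–2033.

[11] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, Cambridge, 2019.

[12] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993), pp. 211–219.

[13] D. W. Peaceman and H. H. Rachford, Jr., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28–41.

[14] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory, 65 (2019), pp. 6664–6684.

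[15] G. van den Bergen, *Collision Detection in Interactive 3D Environments*, Morgan Kaufmann, San Francisco, 2004.
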